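# Vanishing noise can stop SGD from learning parities, at a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for gradient-based learning usually pass through the statistical query (SQ) model. Stochastic gradient descent (SGD) can escape this model: on a suitable loss, it learns parities. Known ways of excluding this either add enough noise to drown each example's gradient or cap the number of steps in terms of the batch size or step size. We determine, up to logarithmic factors, how much Gaussian gradient noise is needed when the loss is smooth. For batch size $b$, a small step size $\eta$, and per-example gradients that are $L$-Lipschitz and bounded by $G$, the critical noise level for parities on $n$ bits is $\sigma_\star=\frac Gb\sqrt{\eta L/n}$. A constant factor above it, SGD needs $2^{\Omega(n)}$ examples, whatever the loss and the number of parameters. A factor $O(\sqrt{\log n})$ below it, there is a loss whose last iterate reveals the parity after polynomially many steps. More generally, we show that the standard lower bound for noisy population gradient descent holds at every batch size and horizon, up to an explicit factor. The main tool is a dimension-free bound on how much the law of an SGD iterate changes under a smooth displacement.

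## 1 Introduction

The statistical query model (Kearns, 1998) gives the standard explanation for failures of gradient methods. A population gradient is a vector of expectations, so slightly noisy gradient descent cannot learn a target on which expectations barely depend. Parities are the basic example (Shalev-Shwartz et al., 2017; Abbe and Sandon, 2020; Abbe and Boix-Adserà, 2022).

This explanation does not cover SGD, whose updates depend on individual examples. Abbe and Sandon (2020) showed that SGD with batch size one can emulate any efficient learner, even under inverse-polynomial noise. Abbe et al. (2021) extended the emulation to larger batches, given enough precision. The resulting gap between SQ bounds and SGD was recently stressed by Barzilai and Shamir (2026).

Noise large enough to mask an example within a single update restores the lower bound. For smaller noise, the known bounds expire after a number of steps that is polynomial in the batch size or the inverse step size. They leave open that SGD succeeds by running longer. This leads to our question:

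> ***How much noise makes SGD on a smooth loss obey SQ lower bounds?***

The answer determines how close these bounds come to the algorithm used in practice. With batch size one, masking an example within one update requires noise *in every coordinate* that does not shrink with the step size. In a large model this overwhelms the sampling noise. If the required noise vanishes with the step size, then the lower bound concerns a small perturbation of ordinary SGD.

### 1.1 Contributions

We answer the question with matching upper and lower bounds. Let $\sigma$ be the standard deviation of the noise added to each coordinate of the minibatch gradient. Let $G$ bound the per-example gradients, and let $L$ and $F$ bound the operator and Frobenius norms of the per-example Hessians. Weight decay up to $L$ is allowed.

**Theorem 1 (Informal, see Theorems 2 and 3 and Corollary 4).** *Let $\eta$ be small enough that $\eta L\le 1/(100n)$ and $\eta^2F^2\log\frac1{\eta L}\le cb^2n$. Put*
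$$\sigma_\star=\frac Gb\sqrt{\frac{\eta L}{n}}\,.$$
*If $\sigma\ge C\sigma_\star$, then randomly initialized SGD needs $2^{\Omega(n)}$ examples before any function of its last iterate predicts a random parity on $n$ bits. If $\sigma\le c\sigma_\star/\sqrt{\log n}$, then for some loss the parity can be read efficiently from the last iterate after $\mathrm{poly}(n,b,\frac1{\eta L})$ steps.*

The lower bound applies to every problem that meets the usual variance criterion for SQ hardness, with a bounded likelihood ratio if $b>1$. Its dependence on the number of steps is optimal up to a logarithm. The condition on $F$ is also needed: once $\eta^2F^2$ exceeds $Cb^2n\log n$, a second mechanism can expose examples at noise levels far above $\sigma_\star$.

**On the noise.** With $p$ parameters, the total injected variance at the threshold is $\frac{\eta Lp}{bn}\cdot\frac{G^2}{b}$. Here $G^2/b$ is the usual bound on the sampling variance, and the first factor vanishes as $\eta\to0$. By the second half of Theorem 1, no lower bound of this generality can hold without noise.

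### 1.2 Comparison to prior work

**Large batches.** For population gradients, the total variation distance between training on true and on random labels is $O(\frac G\sigma\sqrt{T\gamma})$ after $T$ steps, with $\gamma$ as in Assumption 3 (Abbe and Boix-Adserà, 2022). The finite-batch bound of Abbe and Sandon (2020) adds $1/b$ to the hardness parameter, so $b$ must grow with $T$ and $1/\sigma$. Theorem 2 has no such additive term. Abbe et al. (2021) study adversarial rounding of gradients, a different noise model in which the step size plays no role.

**Small batches.** The closest result is a second lower bound of Abbe and Sandon (2020), for parities and $b=1$. They perturb the initialization, add noise of variance proportional to $\eta^3$ to the weights at each step, and assume three bounded derivatives. This power of $\eta$ is theirs, as is the idea that noise accumulated in the weights can mask a new example.

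Their bound on the learner's advantage contains $T\eta^2$ times a polynomial in the number of parameters. It is therefore vacuous by about $\eta^{-2}$ steps, and it does not exclude polynomial-time learning at any given inverse-polynomial step size. We remove this term, the third derivative and the dependence on the number of parameters. We also treat all batch sizes and prove a converse.

Barzilai and Shamir (2026) prove lower bounds without injected noise, for multi-index targets and predictors with a linear first layer. Their results and ours are incomparable.

**Privacy.** Local privacy confines a learner to statistical queries (Kasiviswanathan et al., 2011). Cheu and Ullman (2021) prove lower bounds for algorithms whose internal state is private, in the sense of Dwork et al. (2010), by swapping one example at a time. We use their hybrid argument. Privacy amplification by iteration (Feldman et al., 2018; Altschuler and Talwar, 2022; Chien and Li, 2024) hides an example behind *later* noise. The hybrid argument needs the example to be hidden at once, and hence behind *earlier* noise.

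**Shifted couplings.** Comparing the law of a diffusion with a fixed translate of itself is the subject of shift Harnack inequalities (Wang, 2014; Altschuler and Chewi, 2024). We need a displacement that depends on the endpoint. We use an auxiliary process that is shifted at a rate inversely proportional to the remaining time, as in Eldan et al. (2020) and Zhang et al. (2025). The last step uses the Gaussian change of variables of Ramer (1974).

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\mu[h]=\int h\,d\mu$, and $f_\#\mu$ for a pushforward. The letters $c,C$ denote positive absolute constants. The Rényi divergence of order two is
$$\mathsf R_2(\mu\,\|\,\nu)=\log\int\Big(\frac{d\mu}{d\nu}\Big)^2d\nu .$$
The quantity $e^{\mathsf R_2}$ is jointly convex, and it does not increase when the same map is applied to both measures.

**Learning problems.** A problem consists of distributions $D_\theta$ on a space of examples, a prior on $\theta$, and a reference distribution $D_\circ$. For a function $h$ of one example, put
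$$\Delta_\theta h=D_\theta[h]-D_\circ[h].$$
For *parities*, $\theta\subseteq[n]$ is uniform. An example is $(u,y)$, where $u\in\{\pm1\}^n$ is uniform and $y=\chi_\theta(u)=\prod_{i\in\theta}u_i$. Under $D_\circ$, the label is an independent uniform sign.

**Algorithm.** For $\sigma>0$, we study the iteration on $\mathbb R^p$ given by
$$x_{t+1}=(1-\eta\lambda)\,x_t-\frac\eta b\sum_{i=1}^b g_t(x_t,z_{t,i})+\eta\sigma\,\xi_t,\qquad t=0,\dots,T-1. \tag{SGD}$$
The examples $z_{t,i}$ are fresh and i.i.d., the $\xi_t$ are independent standard Gaussians, and $\lambda$ is the weight decay. Typically $g_t(\cdot,z)$ is the gradient of a loss, possibly clipped. It does not depend on $\theta$. An example may carry an independent random seed, such as a dropout mask.

The output is $x_T$. Its law is $P_\theta$ when the examples come from $D_\theta$, and $P_\circ$ when they come from $D_\circ$.

## 3 Results

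The first two assumptions concern the algorithm, and the third concerns the problem.

**Assumption 1 (Smooth gradients).** For all $t$ and $z$, the map $g_t(\cdot,z)$ is $L$-Lipschitz, satisfies $|g_t(\cdot,z)|\le G$, and satisfies $\|\nabla g_t(\cdot,z)\|_{\rm F}\le F$ almost everywhere. Moreover, $0\le\lambda\le L$ and $0<\eta L\le1/100$.

**Assumption 2 (Random initialization).** We have $x_0=\bar x+\rho\,\xi$, where $\xi$ is an independent standard Gaussian and $\rho^2\ge\eta\sigma^2/L$. The vector $\bar x$ is arbitrary, provided it is independent of $\theta$, the examples and the noise.

At $\sigma=\sigma_\star$, this asks only for $\rho\ge\eta G/(b\sqrt n)$.

**Assumption 3 (SQ hardness).** For some $B\ge1$ and $\gamma>0$, we have $dD_\theta/dD_\circ\le B$ for all $\theta$, and
$$\mathbb E_\theta(\Delta_\theta h)^2\le\gamma\,D_\circ[h^2]\qquad\text{for all }h\in L^2(D_\circ).$$

This says that any fixed query has nearly the same answer for most targets. For parities, $B=2$, and $\gamma=2^{-n}$ by Bessel's inequality. Attaching an independent seed to each example preserves the assumption, by Jensen's inequality.

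Our bounds are governed by one number:
$$\kappa=\frac1{b^2}\Big(\frac{\eta LG^2}{\sigma^2}+\eta^2F^2\log\frac1{\eta L}\Big).$$

**Theorem 2 (Main result).** *Under Assumptions 1–3, for all $p$, $b$ and $T$,*
$$\mathbb E_\theta\,\mathsf{TV}(P_\theta,P_\circ)^2\le10\,e^{C(1+B\eta L)\kappa}\;\gamma\,T\,\min\Big\{\frac{G^2}{\sigma^2},\;Tb^2\Big\}.$$
*If $b=1$, it suffices that the densities $dD_\theta/dD_\circ$ be square-integrable, and the bound holds with $B$ replaced by $1$.*

When $B$ and $\kappa$ are bounded, the first term in the minimum is the bound for population gradient descent. It now holds even for $b=1$.

The converse says that once $\kappa$ exceeds the bit length of an example, up to logarithms, the last iterate can hold examples in the clear.

**Theorem 3 (Converse).** *Let $n,k\ge1$. Let $\eta,b,\sigma,G,L,F,\rho$ satisfy $\eta L\le1/100$ and*
$$\frac1{b^2}\Big(\frac{\eta LG^2}{\sigma^2}+\eta^2F^2\Big)\ge Cn\log(2kn),\qquad \frac{G^2}{b^2\sigma^2}\ge C\Big\lceil\frac kb\Big\rceil n\log(2kn).$$
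*Then there are a time-independent smooth loss with a dropout mask, a weight decay, a horizon $T$ and a decoder with the following properties.*

1. *Assumption 1 holds.*
2. *For every distribution $D$ on $\{\pm1\}^n$, run (SGD) from $x_0\sim\mathcal N(0,\rho^2I)$. The decoder's output on $x_T$ is within total variation $1/10$ of $D^{\otimes k}$.*
3. *The quantities $p$ and $T$, and the decoding time, are polynomial in $n,k,b,\frac1{\eta L}$ and $\log(e+\frac\rho{\eta\sigma})$.*

Any learner that uses $k$ examples can therefore be run on the last iterate. The decoder is a fixed function of the weights, separate from the loss. Theorem 2 permits all such decoders, so the two results concern the same class of learners.

**Corollary 4 (Threshold for parities).** *Let $n\ge2$.*

*(a) Suppose that Assumptions 1 and 2 hold, that $\min\{\kappa,\,G^2/(b\sigma)^2\}\le cn$, and that $Tb\le2^{n/4}$. Then every predictor computed from $x_T$ has expected accuracy at most $\frac12+4\cdot2^{-n/8}$ on a random parity.*

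*(b) Suppose that $\eta L\le 1/100$, that $(\eta LG^2/\sigma^2+\eta^2F^2)/b^2\ge Cn\log n$, and that $G^2/(b\sigma)^2\ge C\lceil n/b\rceil\,n\log n$. Then some instance of (SGD) satisfying Assumptions 1 and 2, followed by a decoder, recovers every parity with probability at least $4/5$ in time $\mathrm{poly}(n,b,\frac1{\eta L})$.*

For $b\ge n$, the two parts match up to logarithms for all values of the other parameters. For smaller $b$, they match up to logarithms unless $G^2/(b\sigma)^2$ lies between $cn$ and $C\lceil n/b\rceil n\log n$. The last condition in (b) is automatic when $\eta L\le1/n$ and $\sigma\le c\sigma_\star/\sqrt{\log n}$. This gives Theorem 1.

**Remark.** The dependence on $T$ in Theorem 2 is optimal. Take any $N\ge6$ distinct parities, with $F=0$ and $\kappa=1$. The theorem shows that identifying the target with probability $2/3$ takes $T\ge c\max\{\sqrt N/b,\;N\sigma^2/G^2\}$ steps. A linear loss achieves this up to a factor $O(\log N)$.

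All proofs are in Appendix A. Appendix B gives examples of losses that satisfy Assumption 1.

## 4 Technical overview

Lower bounds for noisy gradient descent usually compare entire trajectories by the chain rule for relative entropy. That approach cannot work here. Two consecutive iterates reveal an example's gradient at signal-to-noise ratio $G^2/(b\sigma)^2$. At the threshold this equals $n/(\eta L)$, which is ample for decoding the example. We must use the fact that SGD keeps only its current iterate.

**Hiding an example in the past.** Replacing one example displaces the iterate by a vector field $v$ of size $O(\eta G/b)$. The drift needs about $m=1/(\eta L)$ steps to contract the noise appreciably. We therefore try to produce the displacement by altering the previous $m$ noise vectors. For a constant $v$, spreading it evenly costs $|v|^2/(m\eta^2\sigma^2)$, which is the first term of $\kappa$.

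In general, $v$ is evaluated at the endpoint, which is unknown when the alteration begins. We steer toward a forecast of it and revise the forecast at each step. Each revision is a martingale increment, controlled by $F$, plus a bias, controlled by $LG$. An increment that arrives $j$ steps before the end is spread over those steps and costs $O(\eta^2F^2/(b^2j))$. Summing over $j$ gives the second term of $\kappa$. The altered process hits its target exactly, so no approximation error accumulates with $T$.

**Minibatches.** When we swap one example, the other members of the batch may already depend on $\theta$. Their gradients are evaluated before the displacement, so they are not a post-processing of the displaced iterate. We absorb the discrepancy into the fresh noise and expand the resulting likelihood ratio. The term of order $k$ has weight $1/k!$ and involves at most $k$ other examples. Removing its dependence on $\theta$ costs $B^k$, whereas treating the whole batch at once would cost $B^b$.

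**Summing the errors.** The triangle inequality gives the term $Tb^2$ in Theorem 2. For the other term, we note that a swap moves mass only a short distance. Its effect on a test function is thus controlled by the function's gradient. The squared gradients are bounded by conditional variances, which telescope along the run. As a result, the errors of different steps add in squares.

**The converse.** Both constructions write a few examples into separate registers that forget old noise. The first forgets through weight decay. The second stores a bit in the average of many cosines, which the noise itself erases at a rate of our choice. This needs only a small operator norm, but a large Frobenius norm.

## 5 Conclusion

For smooth losses and small steps, the noise needed to impose the parity lower bound on SGD is proportional to $\sqrt\eta/b$. Above this level, the lower bound lasts for exponentially many steps.

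Several questions remain. Our bounds leave logarithmic gaps, and a gap of $\lceil n/b\rceil$ in the range described after Corollary 4. We treat constant step sizes and fresh examples, so momentum and multiple passes are not covered. Finally, Theorem 3 shows that going below the threshold requires structure beyond smoothness, and it would be useful to identify such structure in standard architectures.

## A Deferred proofs

### A.1 Preliminary lemmas

The first lemma bounds the cost of a Gaussian shift that is predictable except in its last block.

**Lemma 5.** *Let $\xi=(\xi_0,\dots,\xi_{m-1})$ be standard Gaussian in $(\mathbb R^p)^m$. For $s<m-1$, let $u_s$ be a function of $\xi_0,\dots,\xi_{s-1}$. Let $u_{m-1}$ be a function of $\xi$ that is $\frac14$-Lipschitz in $\xi_{m-1}$. Suppose that its Jacobian $A$ in that variable satisfies $\|A\|_{\rm F}\le f$ almost everywhere. Then*
$$\mathsf R_2\big(\mathrm{law}(\xi+u)\,\|\,\mathrm{law}(\xi)\big)\le3f^2+\tfrac12\log\mathbb E\,e^{3|u|^2}.$$

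*Proof.* For $a\in\{1,-2\}$, the map $\xi\mapsto\xi+au$ is a triangular bijection. Given the earlier blocks, it translates each block but the last. On the last block it is the identity plus a contraction. Put
$$Z_a=\det(I+aA)\exp\big(-a\langle u,\xi\rangle-a^2|u|^2/2\big).$$
Changing variables one block at a time gives $\mathbb E[h(\xi+au)Z_a]=\mathbb E\,h(\xi)$ for all $h\ge0$. Hence $\mathbb EZ_{-2}=1$, and the density of $\mathrm{law}(\xi+u)$ relative to $\mathrm{law}(\xi)$ equals $1/Z_1$ at the point $\xi+u$. By Cauchy–Schwarz,
$$e^{2\mathsf R_2}=(\mathbb EZ_1^{-1})^2\le\mathbb EZ_{-2}\cdot\mathbb E[Z_1^{-2}Z_{-2}^{-1}]=\mathbb E\,\frac{e^{3|u|^2}}{\det(I+A)^2\det(I-2A)}.$$
If $\|M\|_{\rm op}\le\frac12$, the power series of the logarithm gives $|\log\det(I+M)-\operatorname{tr}M|\le\|M\|_{\rm F}^2$. Apply this to $M=A$ and $M=-2A$. The traces cancel, so the denominator is at least $e^{-6f^2}$. ∎

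**Lemma 6.** *Let $\mathsf W$ be a Brownian motion in $\mathbb R^p$, and let $N_r=\int_0^r a(r')\Gamma_{r'}\,d\mathsf W_{r'}$. Here $a$ is a deterministic scalar function, and $\Gamma$ is predictable with $\|\Gamma\|_{\rm op}\le l$ and $\|\Gamma\|_{\rm F}\le f$. Put $q=\int_0^Sa^2$. If $0<\mu\le1/(4l^2q)$, then*
$$\mathbb E\,e^{\mu|N_S|^2}\le e^{2\mu f^2q}.$$

*Proof.* Let $\mu_r=(\mu^{-1}-2l^2\int_r^Sa^2)^{-1}$. Then $\mu_r\in[\mu,2\mu]$ and $\dot\mu_r=-2l^2a^2\mu_r^2$. By Itô's formula, $Z_r=\exp(\mu_r|N_r|^2-2\mu f^2\int_0^ra^2)$ has drift
$$Z_r\big(\dot\mu_r|N_r|^2+2\mu_r^2a^2|\Gamma_r^{\mathsf T}N_r|^2+\mu_ra^2\|\Gamma_r\|_{\rm F}^2-2\mu f^2a^2\big)\le0.$$
Thus $Z$ is a nonnegative local supermartingale, and $\mathbb EZ_S\le Z_0=1$. ∎

### A.2 Displacing the law of an iterate

Throughout, put
$$\bar G=\frac{2\eta G}b,\qquad\bar L=\frac{2\eta L}b,\qquad\bar F=\frac{2\eta F}b.$$

**Lemma 7 (Smooth displacements).** *Suppose that Assumptions 1 and 2 hold. Let $\nu$ be the law of $x_t$, for any $t\ge0$ and any example distribution. Let $v:\mathbb R^p\to\mathbb R^p$ be $\bar L$-Lipschitz, with $|v|\le\bar G$ and with $\|\nabla v\|_{\rm F}\le\bar F$ almost everywhere. Then*
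$$\mathsf R_2\big((\mathrm{id}+v)_\#\nu\,\|\,\nu\big)\le800\,\kappa.$$

*Proof.* Let $m=\lfloor1/(\eta L)\rfloor$, so that $\eta L\le1/m\le2\eta L$. Since $\rho^2\ge m\eta^2\sigma^2$, we may regard $x_0$ as the result of $m$ additional steps with no gradient and no weight decay. Thus $x_t$ is preceded by at least $m$ steps.

Condition on all the examples and on the iterate $m$ steps before time $t$. By joint convexity, it suffices to prove the bound under this conditioning. Then $x_t=X_m$, where $X_0$ is deterministic and
$$X_{s+1}=\beta_sX_s-\eta\,\bar g_s(X_s)+\eta\sigma\xi_s,\qquad0\le s<m. \tag{A.1}$$
Here $\beta_s\in[1-\eta L,1]$, and each $\bar g_s$ is a fixed $L$-Lipschitz map bounded by $G$.

*Step 1: forecasts.* Define $V_m=v$ and $V_s(x)=\mathbb E\,V_{s+1}(\beta_sx+\eta\sigma\xi)$, with $\xi$ standard Gaussian. Every $V_s$ satisfies the three bounds assumed of $v$. Put $v_s=V_s(X_s)$. Starting from $e_0=0$, define
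$$w_s=\frac{v_s-e_s}{m-s},\qquad e_{s+1}=e_s+w_s\qquad(0\le s<m),\qquad\quad w_m=v_m-v_{m-1}.$$
Each $e_{s+1}$ is a convex combination of $e_s$ and $v_s$, so $|e_s|\le\bar G$. Also $e_m=v_{m-1}$, and hence $e_m+w_m=v(X_m)$.

*Step 2: shifting the noise.* Define $u_s$ by
$$\eta\sigma u_s=w_s+\mathbf 1\{s=m-1\}\,w_m+d_s,\qquad d_s=(1-\beta_s)e_s+\eta\big(\bar g_s(X_s+e_s)-\bar g_s(X_s)\big).$$
Note that $|d_s|\le2\eta L\bar G$. Run (A.1) from $X_0$ with $\xi+u$ in place of $\xi$. By induction, its state is $X_s+e_s$ at each time $s<m$, and it is $X_m+v(X_m)$ at time $m$.

For $s<m$, the vectors $w_s$ and $d_s$ depend only on $\xi_0,\dots,\xi_{s-1}$. The shift $u_{m-1}$ depends on $\xi_{m-1}$ only through $v(X_m)/(\eta\sigma)$. It is therefore $\bar L$-Lipschitz in that variable, with Jacobian $\nabla v(X_m)$. Lemma 5 and data processing give
$$\mathsf R_2\big(\mathrm{law}(X_m+v(X_m))\,\|\,\mathrm{law}(X_m)\big)\le3\bar F^2+\tfrac12\log\mathbb E\,e^{3|u|^2}. \tag{A.2}$$

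*Step 3: the size of the shift.* For $1\le s<m$, we have $v_{s-1}-e_s=(m-s)w_{s-1}$. Hence $w_s-w_{s-1}=(v_s-v_{s-1})/(m-s)$, and
$$w_s=\frac{v_0}m+\sum_{j=1}^s\frac{v_j-v_{j-1}}{m-j}\qquad(0\le s<m).$$
Define the martingale differences
$$M_j=V_j(\beta_{j-1}X_{j-1}+\eta\sigma\xi_{j-1})-V_{j-1}(X_{j-1}),\qquad1\le j\le m.$$
The argument of $V_j$ here differs from $X_j$ by at most $\eta G$. Therefore
$$|v_j-v_{j-1}-M_j|\le\bar L\,\eta G=\eta L\bar G.$$
Put $N_m=M_m/(\eta\sigma)$, and for $s<m$ put
$$H_s=\sum_{j=1}^s\frac1{m-j},\qquad N_s=\frac1{\eta\sigma}\sum_{j=1}^s\frac{M_j}{m-j}.$$
Collecting the bounds, and using $|v_0|/m\le2\eta L\bar G$, we obtain
$$|u_s|\le\frac{L\bar G}\sigma\,(5+H_s)+|N_s|+\mathbf 1\{s=m-1\}\,|N_m|.$$
Expanding the squares gives $\sum_{s<m}H_s^2=\sum_{i,j=1}^{m-1}1/\max\{i,j\}\le2m$. Thus $\sum_{s<m}(5+H_s)^2\le42m$, and
$$|u|^2\le504\,\frac{\eta LG^2}{b^2\sigma^2}+3\sum_{s=1}^m|N_s|^2. \tag{A.3}$$

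*Step 4: the martingale part.* Realize $\xi_{j-1}=\mathsf W_j-\mathsf W_{j-1}$ for a Brownian motion $\mathsf W$ with filtration $(\mathcal F_r)$. The Clark–Ocone formula gives
$$M_j=\eta\sigma\int_{j-1}^j\Gamma_r\,d\mathsf W_r,\qquad\Gamma_r=\mathbb E\big[\nabla V_j(\beta_{j-1}X_{j-1}+\eta\sigma\xi_{j-1})\,\big|\,\mathcal F_r\big].$$
Here $\|\Gamma_r\|_{\rm op}\le\bar L$ and $\|\Gamma_r\|_{\rm F}\le\bar F$. So each $N_s$ has the form in Lemma 6, with $q_s=\sum_{j=1}^s(m-j)^{-2}$ for $s<m$ and with $q_m=1$. The sum of these is
$$Q=\sum_{s=1}^mq_s=1+\sum_{j=1}^{m-1}\frac1{m-j}\le2\log\frac1{\eta L}.$$
Since $\eta L\le1/100$, we have $36Q\bar L^2\le1$. Jensen's inequality and Lemma 6, with $\mu=9Q/q_s$, now yield
$$\mathbb E\exp\Big(9\sum_{s=1}^m|N_s|^2\Big)\le\sum_{s=1}^m\frac{q_s}Q\,\mathbb E\exp\Big(\frac{9Q}{q_s}|N_s|^2\Big)\le e^{18Q\bar F^2}.$$
By (A.3), the right side of (A.2) is at most $756\,\eta LG^2/(b\sigma)^2+12Q\bar F^2$, which is at most $800\kappa$. ∎

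### A.3 Swapping one example

Let $\nu_t$ be the law of $x_t$ when all examples come from $D_\circ$. Split the noise of each step into two independent halves, each of standard deviation $\tau=\eta\sigma/\sqrt2$. For a batch $\mathbf z=(z_1,\dots,z_b)$ at step $t$, write
$$\Phi_{\mathbf z}(x)=(1-\eta\lambda)x-\frac\eta b\sum_{j=1}^bg_t(x,z_j).$$
For $0\le i\le b$, let $\pi_{t,i}$ be the law of $\Phi_{\mathbf z}(x)+\tau\xi$. Here $x\sim\nu_t$, the first $i$ examples come from $D_\theta$, the others come from $D_\circ$, and all variables are independent. Finally, put
$$\bar\gamma=\gamma\exp\big((800+32B\eta L)\,\kappa\big).$$

**Lemma 8 (One swap).** *For $1\le i\le b$, there are numbers $I_{t,i}(\theta)$ and $J_{t,i}(\theta)$ with $\mathbb E_\theta I_{t,i}^2\le\bar\gamma$ and $\mathbb E_\theta J_{t,i}^2\le\bar G^2\bar\gamma$ such that, for every bounded $C^1$ function $h$ with bounded gradient,*
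$$|\pi_{t,i}[h]-\pi_{t,i-1}[h]|\le\min\Big\{I_{t,i}\,\pi_{t,i-1}[h^2]^{1/2},\;\;J_{t,i}\,\pi_{t,i-1}[|\nabla h|^2]^{1/2}\Big\}.$$

*Proof.* Draw $\mathbf z$ as in the definition of $\pi_{t,i-1}$, so that $z_i\sim D_\circ$. For a further example $z$, put
$$v=\frac\eta b\big(g_t(\cdot,z_i)-g_t(\cdot,z)\big).$$
Then $\Phi_{\mathbf z}+v$ is the update with $z_i$ replaced by $z$. Drawing $z$ from $D_\theta$ produces $\pi_{t,i}$, and drawing it from $D_\circ$ produces $\pi_{t,i-1}$. With $\Delta_\theta$ always acting on the variable $z$, we thus have
$$\pi_{t,i}[h]-\pi_{t,i-1}[h]=\mathbb E\,\Delta_\theta\,h\big(\Phi_{\mathbf z}(x)+v(x)+\tau\xi\big). \tag{A.4}$$

*Step 1: a likelihood ratio.* Fix $\mathbf z$, $z$ and $s\in[0,1]$. The map $x\mapsto x'=x+sv(x)$ is a bijection, so we may regard $x$ as a function of $x'$. Direct substitution gives
$$\Phi_{\mathbf z}(x)+sv(x)=\Phi_{\mathbf z}(x')+\tau r,\qquad r=\frac1b\sum_{j=1}^br_j,$$
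where
$$r_j=\frac\eta\tau\big(\lambda(x'-x)+g_t(x',z_j)-g_t(x,z_j)\big).$$
The vector $r_j$ is a function of $(x',s,z,z_i,z_j)$ only. It satisfies $|r_j|\le\varepsilon:=2\eta L\bar G/\tau$, and $\varepsilon^2\le32\eta L\kappa$.

Let $\varrho$ be the density of $(\mathrm{id}+sv)_\#\nu_t$ relative to $\nu_t$. It depends on $(s,z,z_i)$, and Lemma 7 gives $\nu_t[\varrho^2]\le e^{800\kappa}$. Define
$$\Lambda_s=\varrho(x')\,e^{\langle r,\xi\rangle-|r|^2/2},\qquad Y=\Phi_{\mathbf z}(x')+\tau\xi.$$
For every bounded measurable $H$, changing measure in $x'$ and then in $\xi$ gives
$$\mathbb E_{x\sim\nu_t,\,\xi}\,H\big(x,\ \Phi_{\mathbf z}(x)+sv(x)+\tau\xi\big)=\mathbb E_{x'\sim\nu_t,\,\xi}\big[\Lambda_s\,H(x,Y)\big]. \tag{A.5}$$

From now on, $x'\sim\nu_t$. Then $Y\sim\pi_{t,i-1}$, and $Y$ depends on neither $z$ nor $s$. Applying (A.5) with $s=1$ shows that (A.4) equals $\mathbb E[h(Y)\,\Delta_\theta\Lambda_1]$.

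For a second expression, differentiate $h(\Phi_{\mathbf z}(x)+sv(x)+\tau\xi)$ in $s$ at fixed $x$, and then apply (A.5). The value at $s=0$ does not depend on $z$, so $\Delta_\theta$ annihilates it. Hence (A.4) also equals
$$\int_0^1\mathbb E\big\langle\nabla h(Y),\ \Delta_\theta(\Lambda_s\,v(x))\big\rangle\,ds.$$
By Cauchy–Schwarz, the claimed inequality holds with
$$I_{t,i}^2=\mathbb E(\Delta_\theta\Lambda_1)^2,\qquad J_{t,i}^2=\int_0^1\mathbb E\,|\Delta_\theta(\Lambda_s\,v(x))|^2\,ds.$$

*Step 2: averaging over the target.* Let $a=a(x',s,z,z_i)$ be a scalar or vector with $|a|\le1$ that does not depend on $\theta$. We will show that
$$\mathbb E_\theta\,\mathbb E\,|\Delta_\theta(\Lambda_sa)|^2\le\bar\gamma. \tag{A.6}$$
The choices $a=1$ and $a=v(x)/\bar G$ then finish the proof.

For any vectors $r$ and $\tilde r$,
$$\mathbb E_\xi\big[e^{\langle r,\xi\rangle-|r|^2/2}\,e^{\langle\tilde r,\xi\rangle-|\tilde r|^2/2}\big]=e^{\langle r,\tilde r\rangle}=\sum_{k\ge0}\frac{\langle r^{\otimes k},\tilde r^{\otimes k}\rangle}{k!}.$$
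Write $|\Delta_\theta(\Lambda_sa)|^2$ as a double integral against $D_\theta-D_\circ$. This identity, followed by Jensen's inequality, gives
$$\mathbb E_\xi|\Delta_\theta(\Lambda_sa)|^2=\sum_{k\ge0}\frac{|\Delta_\theta(\varrho\,a\otimes r^{\otimes k})|^2}{k!}\le\sum_{k\ge0}\frac1{k!\,b^k}\sum_{j_1,\dots,j_k}\big|\Delta_\theta(\varrho\,a\otimes r_{j_1}\otimes\dots\otimes r_{j_k})\big|^2.$$

Each summand is nonnegative and involves the batch only through $z_i,z_{j_1},\dots,z_{j_k}$. At most $k$ of these examples come from $D_\theta$. Drawing them from $D_\circ$ instead therefore costs at most a factor $B^k$ in the expectation.

After this change, $\theta$ appears only in the operator $\Delta_\theta$. Apply Assumption 3 to each coordinate of the tensor. Each summand then has expectation at most $B^k\gamma\,e^{800\kappa}\varepsilon^{2k}$. Summing over $k$ gives $\gamma e^{800\kappa+B\varepsilon^2}\le\bar\gamma$, which is (A.6).

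If $b=1$, the batch $\mathbf z$ contains no example from $D_\theta$, and the factor $B^k$ is not needed. ∎

### A.4 Proof of Theorem 2

Fix $\theta$ and a measurable $\phi:\mathbb R^p\to[-\frac12,\frac12]$. Let $\phi_t(x)$ be the expectation of $\phi(x_T)$ when (SGD) is started from $x$ at time $t$ and run on $D_\theta$. Let $\mathsf P$ denote convolution with $\mathcal N(0,\tau^2I)$, and put $\psi_t=\mathsf P\phi_{t+1}$.

The definitions give $\pi_{t,b}[\psi_t]=\nu_t[\phi_t]$ and $\pi_{t,0}[\psi_t]=\nu_{t+1}[\phi_{t+1}]$. Therefore
$$\delta:=P_\theta[\phi]-P_\circ[\phi]=\sum_{t<T}\big(\pi_{t,b}[\psi_t]-\pi_{t,0}[\psi_t]\big). \tag{A.7}$$
The supremum of $|\delta|$ over $\phi$ is $\mathsf{TV}(P_\theta,P_\circ)$.

*First bound.* Lemma 8 gives $|\delta|\le\frac12\sum_{t,i}I_{t,i}$. Hence $\mathbb E_\theta\mathsf{TV}^2\le\frac14(Tb)^2\bar\gamma$.

*Second bound.* For bounded $h$, we have
$$\tau\nabla\mathsf Ph(y)=\mathbb E\big[(h(y+\tau\xi)-\mathsf Ph(y))\,\xi\big].$$
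Cauchy–Schwarz in each unit direction gives $\tau^2|\nabla\mathsf Ph|^2\le\mathsf P(h^2)-(\mathsf Ph)^2$.

Put $\mathrm{var}_t=\mathsf P(\phi_{t+1}^2)-\psi_t^2$. Squaring is $1$-Lipschitz on $[-\frac12,\frac12]$, so it increases neither variances nor gradients. Consequently,
$$\tau^2|\nabla h|^2\le\mathrm{var}_t\qquad\text{for each }h\in\{\psi_t,\ \psi_t^2,\ \mathsf P(\phi_{t+1}^2)\}.$$
Define
$$a_t^2=\max_{0\le i\le b}\pi_{t,i}[\mathrm{var}_t],\qquad K_t=\frac1\tau\sum_{i=1}^bJ_{t,i},\qquad X=\sum_{t<T}K_ta_t.$$
By Lemma 8, the $i$th swap changes the integral of each of the three functions by at most $a_tJ_{t,i}/\tau$. In particular, (A.7) gives $|\delta|\le X$.

Let $i$ attain the maximum defining $a_t$. In the expression below, move the first integral from index $i$ to $0$, and the second from index $i$ to $b$. This uses each swap once, so
$$a_t^2=\pi_{t,i}[\mathsf P(\phi_{t+1}^2)]-\pi_{t,i}[\psi_t^2]\le\pi_{t,0}[\mathsf P(\phi_{t+1}^2)]-\pi_{t,b}[\psi_t^2]+K_ta_t.$$
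The first term on the right equals $\nu_{t+1}[\phi_{t+1}^2]$. By Jensen's inequality, $\pi_{t,b}[\psi_t^2]\ge\nu_t[\phi_t^2]$. Summing over $t$ therefore gives $\sum_ta_t^2\le\frac14+X$. By Cauchy–Schwarz,
$$X^2\le\Big(\frac14+X\Big)\sum_tK_t^2.$$
The function $x\mapsto x^2/(\frac14+x)$ is increasing on $[0,\infty)$, and $|\delta|\le\min\{1,X\}$. Hence $\delta^2\le\frac54\sum_tK_t^2$.

The numbers $K_t$ do not depend on $\phi$, and
$$\mathbb E_\theta K_t^2\le\frac{b^2\bar G^2\bar\gamma}{\tau^2}=\frac{8G^2\bar\gamma}{\sigma^2}.$$
We conclude that $\mathbb E_\theta\mathsf{TV}^2\le10\,T\bar\gamma G^2/\sigma^2$. ∎

### A.5 Proof of Theorem 3

Put $\kappa_\star=C_1n\log(2kn)$, where $C_1$ is a large absolute constant, and put $\alpha_0=1/(80\lceil k/b\rceil)$. If $C\ge80C_1$, the hypotheses imply
$$\frac{\alpha_0G^2}{b^2\sigma^2}\ge\kappa_\star,\qquad\max\Big\{\frac{\eta LG^2}{b^2\sigma^2},\ \frac{\eta^2F^2}{b^2}\Big\}\ge\frac{\kappa_\star}2. \tag{A.8}$$

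**Registers.** Fix $\alpha\in(0,\alpha_0]$ and $T\ge1/\alpha$. Let $\beta=1-\alpha$ and $K=C_2k^2$, where $C_2$ is a large absolute integer. Give each example an independent mask $\omega\in\{0,\dots,K\}$, with
$$\mathbb P(\omega=i)=\frac{80k\alpha}{bK}\qquad(1\le i\le K).$$
These probabilities sum to at most one. We say that the example is *written to register $i$* if $\omega=i$. Its loss will be zero if $\omega=0$.

Write $\bar z=(1,z)$, with coordinates indexed by $0,\dots,n$. Define
$$S_i=\sum_{t<T}\beta^{T-1-t}\sum_{j=1}^b\mathbf 1\{\omega_{t,j}=i\}\,\bar z_{t,j}\in\mathbb R^{n+1}.$$
We call $\beta^{T-1-t}$ the *weight* of a write at time $t$.

**Lemma 9 (Decoding).** *Suppose that $\|\hat S-S\|_\infty\le1/20$ with probability at least $0.99$. Suppose also that the masks and the counters $(\hat S_{i,0})_i$ are jointly independent of the examples. Select the first $k$ registers with $\hat S_{i,0}\ge2/5$, and for each output the signs of $\hat S_{i,1},\dots,\hat S_{i,n}$. The output is within total variation $1/10$ of $D^{\otimes k}$.*

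*Proof.* Writes in the last $\lfloor1/(2\alpha)\rfloor$ steps have weight at least $1/2$. Their number is binomial with mean at least $20k$. By Chernoff's bound, there are at least $k$ of them with probability at least $0.99$.

Let $w_1\ge w_2\ge\cdots$ be the weights written to a given register, and put $W=\sum_{j\ge2}w_j$. Then $W^2\le2\sum_{j<j'}w_jw_{j'}$. The masks are independent, and the expected total weight is at most $80k/K$. Hence $\mathbb EW^2\le(80k/K)^2$. For large $C_2$, Markov's inequality and a union bound show that every register has $W\le1/20$ with probability at least $0.99$.

Suppose that these two events and the approximation event hold. Writes of weight at least $1/2$ then lie in distinct registers, and each such register passes the test. Any register that passes has $w_1\ge\frac25-\frac1{20}-\frac1{20}=\frac3{10}$. The other writes and the approximation error contribute at most $1/10$ to each coordinate. So the output signs are those of the heaviest write.

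The positions of the selected writes are distinct, and they are determined by the masks and counters. Conditional on those variables, the examples at these positions are i.i.d. from $D$. If the positions are undefined, use fresh examples instead. This couples the output with $D^{\otimes k}$, with failure probability at most $0.03$. ∎

It remains to obtain such an $\hat S$ from $x_T$. There are two cases, according to (A.8).

**Case 1: $\eta LG^2/(b\sigma)^2\ge\kappa_\star/2$.** Take $\alpha=\min\{\eta L,\alpha_0\}$ and $\lambda=\alpha/\eta$. Then $\alpha G^2/(b\sigma)^2\ge\kappa_\star/2$. The parameter $x$ has $K$ blocks $x^{(i)}\in\mathbb R^{n+1}$, and the loss is
$$\ell(x;z,\omega)=-\frac G{\sqrt{n+1}}\,\langle x^{(\omega)},\bar z\rangle.$$
Assumption 1 holds, since the Hessian vanishes and $\lambda\le L$.

Take $T=\lceil\alpha^{-1}\log(e+\frac\rho{\eta\sigma})\rceil$ and $\hat S=\frac{b\sqrt{n+1}}{\eta G}\,x_T$. Unrolling (SGD) gives
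$$\hat S-S=\frac{b\sqrt{n+1}}{\eta G}\Big(\beta^Tx_0+\eta\sigma\sum_{t<T}\beta^{T-1-t}\xi_t\Big).$$
Each entry is a centered Gaussian with variance at most
$$\frac{2(n+1)b^2\sigma^2}{\alpha G^2}\le\frac{4(n+1)}{\kappa_\star}.$$
For large $C_1$, a union bound over the $K(n+1)$ entries gives the accuracy required in Lemma 9. The counters depend only on the masks, the initialization and the noise, so the independence condition holds too.

**Case 2: $\eta^2F^2/b^2\ge\kappa_\star/2$.** Take $\alpha=\alpha_0$ and $\lambda=0$. Define $r>0$ by $\exp(-\eta^2\sigma^2/(2r^2))=\beta$, so that $r^2\le\eta^2\sigma^2/(2\alpha)$. For an integer $M$, put
$$\varepsilon=\sqrt{\frac{\kappa_\star}{2(n+1)M}},\qquad T=\Big\lceil\frac2\alpha\log\frac1\varepsilon\Big\rceil.$$
Choose $M$ large enough that $\varepsilon\le\eta L/b$ and $7\varepsilon T^2b^2\le1/40$. Since $T$ is logarithmic in $1/\varepsilon$, a polynomial $M$ suffices.

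The parameter has coordinates $x^{(i,q,l)}$ with $i\in[K]$, $0\le q\le n$ and $l\in[M]$. The loss is
$$\ell(x;z,\omega)=-\frac{b\varepsilon r^2}\eta\sum_{q=0}^n\bar z_q\sum_{l=1}^M\cos\frac{x^{(\omega,q,l)}}r.$$
Its Hessian is diagonal, with operator norm at most $b\varepsilon/\eta\le L$. The Frobenius norm is at most $(b/\eta)\sqrt{\kappa_\star/2}\le F$. By (A.8), the gradient norm is at most
$$\frac{rb}\eta\sqrt{\frac{\kappa_\star}2}\le b\sigma\sqrt{\frac{\kappa_\star}{4\alpha}}\le G.$$
So Assumption 1 holds.

Condition on the examples and masks, and fix $(i,q)$. The $M$ angles $\vartheta=x^{(i,q,l)}/r$ are i.i.d., and each evolves by
$$\vartheta_{t+1}=\vartheta_t-\varepsilon\,\zeta_t\sin\vartheta_t+\frac{\eta\sigma}r\,\xi_t,\qquad\zeta_t=\sum_{j=1}^b\mathbf 1\{\omega_{t,j}=i\}\,(\bar z_{t,j})_q,$$
where $\xi_t$ is now a scalar standard Gaussian and $|\zeta_t|\le b$.

Put $c_t=\mathbb E\cos\vartheta_t$ and $d_t=\mathbb E\cos2\vartheta_t$. The noise multiplies these two moments by $\beta$ and $\beta^4$, respectively. Taylor's theorem gives
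$$\Big|c_{t+1}-\beta\Big(c_t+\frac{\varepsilon\zeta_t}2(1-d_t)\Big)\Big|\le\frac{\varepsilon^2b^2}2,\qquad|d_{t+1}|\le\beta^4\big(|d_t|+2\varepsilon b\big).$$
The second inequality implies $|d_t|\le\beta^t+2\varepsilon bT$. Unroll the first and use $\beta^T\le\varepsilon^2$ to obtain
$$\Big|c_T-\frac{\beta\varepsilon}2S_{i,q}\Big|\le\beta^T+\frac{\varepsilon bT}2\,\beta^T+\varepsilon^2b^2T^2+\frac{\varepsilon^2b^2T}2\le3\varepsilon^2b^2T^2.$$

Define
$$\hat S_{i,q}=\frac2{\beta\varepsilon M}\sum_{l=1}^M\cos\frac{x_T^{(i,q,l)}}r.$$
Its conditional mean is within $7\varepsilon b^2T^2\le1/40$ of $S_{i,q}$. By Hoeffding's inequality, it deviates from this mean by more than $1/40$ with probability at most
$$2e^{-cM\varepsilon^2}=2e^{-c\kappa_\star/(2n+2)}.$$
For large $C_1$, a union bound gives the required accuracy. The counters again do not depend on the examples, so Lemma 9 applies. ∎

### A.6 Proofs of Corollary 4 and the remark

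**Part (a).** We first record a bound that needs no smoothness and follows the hybrid argument of Cheu and Ullman (2021). Consider the swap of $z_{t,i}$, with $x_t\sim\nu_t$. The next iterate is a function of the pair
$$\Big(x_t,\ \frac{g_t(x_t,z_{t,i})}{b\sigma}-\xi_t\Big)$$
and of the other examples, which are independent of this pair.

Given $z_{t,i}=z$, the pair has a density $\Lambda_z$ relative to $\nu_t\otimes\mathcal N(0,I)$, with second moment at most $e^{G^2/(b\sigma)^2}$. The swap changes the law of the output by at most $\frac12\mathbb E|\Delta_\theta\Lambda|$ in total variation. Summing over the $Tb$ swaps and applying Assumption 3 gives
$$\mathbb E_\theta\mathsf{TV}(P_\theta,P_\circ)^2\le\tfrac14(Tb)^2\gamma\,e^{G^2/(b\sigma)^2}.$$

Now take $\gamma=2^{-n}$ and $B=2$. For small $c$, either this bound or Theorem 2 yields
$$\mathbb E_\theta\mathsf{TV}^2\le10\,(Tb)^2\,2^{-3n/4}\le10\cdot2^{-n/4}.$$
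Under $P_\circ$, the predictor is independent of $\theta$. By Parseval's identity, its expected accuracy is then at most $\frac12+\frac12\,2^{-n/2}$. Passing to $P_\theta$ adds at most $\mathbb E_\theta\mathsf{TV}\le\sqrt{10}\cdot2^{-n/8}$. ∎

**Part (b).** Apply Theorem 3 to examples of length $n+1$, with $k=n+5$ and $\rho^2=\eta\sigma^2/L$. With probability at least $1-2^{-5}$, a set of $k$ uniform inputs spans $\mathbb F_2^n$. Gaussian elimination then recovers $\theta$. ∎

**The remark.** For $N$ distinct parities under the uniform prior, $\gamma=1/N$. Success with probability $2/3$ forces $\mathbb E_\theta\mathsf{TV}\ge\frac23-\frac1N\ge\frac12$. Theorem 2 then gives the stated lower bound.

For the upper bound, use one coordinate per candidate parity and the loss
$$\ell(x;u,y)=-\frac G{\sqrt N}\,y\sum_{\theta'}x^{(\theta')}\chi_{\theta'}(u).$$
Take $\lambda=0$, $\bar x=0$ and $\rho^2=\eta\sigma^2/L$, which equals $\eta^2G^2/b^2$ because $\kappa=1$. The target coordinate of $x_T$ has mean $\eta GT/\sqrt N$, and every other coordinate has mean zero. Each coordinate is sub-Gaussian about its mean, with variance proxy
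$$\eta^2\Big(\frac{TG^2}{Nb}+\frac{G^2}{b^2}+T\sigma^2\Big).$$
By a union bound, the largest coordinate identifies the target with probability at least $2/3$ once $T\ge C\max\{\sqrt N/b,\ N\sigma^2/G^2\}\log N$. ∎

## B Examples satisfying Assumption 1

- **Two-layer networks of any width.** For inputs with $|u|\le1$, let $f_x(u)=M^{-1/2}\sum_{j\le M}\tanh(a_j)\tanh\langle w_j,u\rangle$, with all $a_j$ and $w_j$ trained. The function $\tanh$ and its first two derivatives are bounded by one, so $|\nabla f|^2\le2$. The Hessian has $M$ diagonal blocks, each of squared Frobenius norm at most $4/M$. The logistic loss has first derivative at most $1$ and second derivative at most $1/4$ in absolute value. We may therefore take $G=\sqrt2$ and $L=F=5/2$, for every width and input dimension.

- **General smooth losses.** One can always take $F=L\sqrt p$. If every per-example Hessian has rank at most $R$, one can take $F=L\sqrt R$.

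- **Clipped gradients.** Projection onto a ball of radius $G$ is $1$-Lipschitz, so it does not increase the norm of any directional derivative. Clipping thus enforces the gradient bound and preserves $L$ and $F$.

- **Local bounds.** Suppose that $g_t(\cdot,z)$ is $C^1$ and that the bounds hold only on a closed convex set. Precomposing with the projection onto that set makes them global. The two runs agree until an iterate leaves the set. Hence Corollary 4(a) holds for the original run, with the exit probability added to the bound.

ReLU networks are not covered, because their per-example gradients are discontinuous.
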